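\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SG}{S^{\mathrm{G}}}

\title{\LARGE A One-Swap Proof of the Greedy Guarantee for Weakly Submodular
Optimization under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Motivated by actuator placement, Guo, Karaca, Summers and Kamgarpour proved that
the greedy algorithm on a matroid attains a fraction $\gamma^3/(1+\gamma^3)$ of
the optimal gain of a nondecreasing objective with submodularity ratio $\gamma$.
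Our goal is a simpler proof of this theorem. We show that a greedy step gaining
$\rho$ lowers the best value still attainable by at most $\rho/\gamma$. This
takes one swap of two nodes, and it gives the theorem at once, with the known
sharp factor $\gamma/(1+\gamma)$. The optimal set is never ordered, paired with
the greedy set or summed over. Moreover, the objective is evaluated only on
feasible sets, so the guarantee holds under a strictly weaker assumption.
Changing one inequality yields the refinement by curvature.
\end{abstract}

\section{Introduction}

Choosing actuators for a network means optimizing a set function over those
placements that keep the system controllable. The authors of~\cite{guo2019}
model this task as the maximization of a nondecreasing function over a matroid.
Their energy-based objective is not submodular, so the classical factor $1/2$ for
the greedy algorithm~\cite{fisher1978} does not apply. Their main
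result~\cite[Theorem~2]{guo2019} supplies the factor $\gamma^3/(1+\gamma^3)$ for
every matroid and every nondecreasing objective whose marginal gains can grow by
at most a factor $1/\gamma$. Its proof splits the optimal set into blocks, bounds
their sizes and solves a linear program.

Shorter proofs and a better factor are known. The factor $\gamma/(1+\gamma)$ was
obtained by Gatmiry and Gomez-Rodriguez~\cite[Theorem~9]{gatmiry2018}, who write
$1-\alpha$ for $\gamma$, and it also appears in~\cite{gong2021}. The proof
in~\cite{gatmiry2018} is the simplest one we know. It first pairs the optimal
nodes with the greedy steps by a span and rank argument. It then expands the value
of the union of the two solutions along this pairing. The work
in~\cite[Lemma~2 and Theorem~2]{karaca2021} builds the pairing by backward
induction and also accounts for curvature. Our goal is to do without both the
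pairing and the expansion.

To this end, we follow the best feasible completion of the current greedy set.
This device is not ours. Lehmann, Lehmann and Nisan~\cite{lehmann2006} bound the
loss in the residual optimum after one greedy step for allocation problems, which
are partition matroids, and they also treat approximately submodular valuations.
Mestre~\cite{mestre2006} tracks optimal completions for additive objectives.
Swapping the greedy nodes one by one into an independent set is also an
established technique for submodular and $k$-submodular objectives on matroids,
see~\cite[Appendix~D.2]{feldman2015} and~\cite{sakaue2016}. The arguments
in~\cite{lehmann2006,sakaue2016} are the closest to ours.

We make two contributions. First, we show that this device reduces the theorem
of~\cite{guo2019} to the monotonicity of a single quantity, which we check
directly from the matroid axioms, see Theorem~\ref{thm:main}. Second, we observe
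that the proof needs no assumption on infeasible sets, even when curvature is
included, see Theorem~\ref{thm:curv}. Guarantees of this kind were sought
in~\cite{liu2017}, and we remove the extendability assumption from the
general-matroid bound given there.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:guarantee} proves
the guarantee and compares the proof with the earlier ones.
Section~\ref{sec:examples} presents two examples.

\section{Problem Formulation}\label{sec:problem}

In this section, we fix the assumptions on the constraint set and on the
objective. Throughout, $V$ is a finite set of nodes. We abbreviate $S\cup\{v\}$ to
$S+v$ and $S\setminus\{v\}$ to $S-v$, and we denote marginal gains by
$\rho_v(S):=f(S+v)-f(S)$.

\subsection{Problem Statement}

\begin{definition}
A pair $(V,\F)$ with $\F\subseteq 2^V$ is a \emph{matroid} if
(i)~$\emptyset\in\F$, (ii)~every subset of a member of $\F$ is in $\F$, and
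(iii)~for $S,R\in\F$ with $|S|<|R|$, some $v\in R\setminus S$ satisfies
$S+v\in\F$. We call the members of $\F$ \emph{feasible}.
\end{definition}

Given a matroid and a function $f\colon\F\to\R$ that is nondecreasing with respect
to inclusion, we consider
\begin{equation}\label{eq:problem}
\max_{S}\ f(S)\qquad\text{s.t.}\quad S\in\F.
\end{equation}
Let $S^*$ be an optimal solution. We do not assume that $f(\emptyset)=0$.

\subsection{Properties of the Objective}

In~\cite{guo2019}, the objective is defined on all subsets of $V$ and is described
by the following parameter.

\begin{definition}\label{def:ratio}
The \emph{submodularity ratio} of a nondecreasing $f\colon 2^V\to\R$ is the
largest $\gamma\in[0,1]$ for which $\gamma\rho_b(R)\le\rho_b(S)$ holds for all
$S\subseteq R\subseteq V$ and $b\in V$.
\end{definition}

Of these inequalities, we need only those that stay inside $\F$:
\begin{equation}\label{eq:ratio}
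\gamma\rho_b(R)\le\rho_b(S)\qquad
\text{whenever } S\subseteq R,\ b\notin R \text{ and } R+b\in\F.
\end{equation}

\section{Performance Guarantee}\label{sec:guarantee}

Algorithm~\ref{alg:greedy} is the algorithm of~\cite{guo2019}, written without
iteration indices. Ties are broken arbitrarily.

\begin{algorithm}[H]
\caption{Greedy Algorithm}\label{alg:greedy}
\begin{algorithmic}
\Require matroid $(V,\F)$ and objective $f$
\Ensure feasible set $\SG$
\State $S\gets\emptyset$
\While{some node is unexamined}
  \State examine an unexamined node $v$ with the largest gain $\rho_v(S)$
  \State \textbf{if} $S+v\in\F$ \textbf{then} $S\gets S+v$
\EndWhile
\State $\SG\gets S$
\end{algorithmic}
\end{algorithm}

By (ii), a rejected node cannot be added to any later set either. Hence every
$b\notin S$ with $S+b\in\F$ is still unexamined. It follows that $\SG$ is a
maximal feasible set, and that at each step from $S$ to $S+v$,
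\begin{equation}\label{eq:greedy}
\rho_b(S)\le\rho_v(S)\qquad\text{for all } b\notin S \text{ with } S+b\in\F.
\end{equation}

We can now state the guarantee.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1]$ satisfy~\eqref{eq:ratio}. The output of
Algorithm~\ref{alg:greedy} on Problem~\eqref{eq:problem} satisfies
\begin{equation}\label{eq:main}
f(\SG)-f(\emptyset)\ \ge\ \frac{\gamma}{1+\gamma}\,\bigl(f(S^*)-f(\emptyset)\bigr).
\end{equation}
\end{theorem}

The submodularity ratio satisfies~\eqref{eq:ratio}, and
$\gamma/(1+\gamma)\ge\gamma^3/(1+\gamma^3)$ because $\gamma\ge\gamma^3$. Thus,
Theorem~\ref{thm:main} contains~\cite[Theorem~2]{guo2019}. The idea behind the
proof is that accepting a node displaces at most one node from the best
completion, and the algorithm could have accepted the displaced node instead.

\begin{proof}
Let $\Phi(S):=\max\{f(B) : S\subseteq B\in\F\}$ be the best value attainable from
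$S$. We claim that $\gamma\Phi(S)+f(S)$ never decreases during the algorithm.

Consider a step from $S$ to $S+v$, and let $B$ attain $\Phi(S)$. Since
$f(S+v)\ge f(S)$, we may take $B\ne S$. Using (iii), enlarge $S+v$ by nodes of $B$
to a feasible set of size $|B|$. This set is $B-b+v$ for some $b\in B\setminus S$,
with $b=v$ if $v\in B$. Therefore $\Phi(S+v)\ge f(B-b+v)\ge f(B-b)$, and
\begin{equation}\label{eq:step}
\gamma\bigl(\Phi(S)-\Phi(S+v)\bigr)
\ \le\ \gamma\rho_b(B-b)
\ \overset{\eqref{eq:ratio}}{\le}\ \rho_b(S)
\ \overset{\eqref{eq:greedy}}{\le}\ f(S+v)-f(S),
\end{equation}
where \eqref{eq:greedy} applies because $S+b\subseteq B$ is feasible. The claim
follows.

The quantity starts at $\gamma f(S^*)+f(\emptyset)$. Since $\SG$ is maximal, it
ends at $(1+\gamma)f(\SG)$. Comparing the two values gives~\eqref{eq:main}.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The proofs in~\cite{guo2019,gatmiry2018,karaca2021} all have two stages. The first
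is a statement about the whole run, namely that the nodes of $S^*$ can be charged
to greedy steps without overloading any step. It is proved by a counting lemma and
a linear program in~\cite{guo2019}, by ordering both solutions and bounding the
rank of the examined nodes in~\cite{gatmiry2018}, and by an ordering lemma
in~\cite{karaca2021}. The second stage expands $f(S^*\cup\SG)$ as a sum over $S^*$
and compares it, through the charging, with the sum of the greedy gains.

The proof in~\cite{gatmiry2018} is already short, and the saving over it lies in
what has to be set up. Our proof has no first stage, since the matroid is used to
make one swap within one step. It has no expansion over $S^*$ either, since the
optimum enters only as the initial value $\Phi(\emptyset)$. What remains
is~\eqref{eq:step}, which uses monotonicity, the ratio and the greedy rule once
each. The difference is not one of notation. The earlier proofs need control of
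$f$ on infeasible subsets of $S^*\cup\SG$, and Section~\ref{sec:noext} gives an
instance of Theorem~\ref{thm:main} for which no such control exists.

\subsection{Refinement by Curvature}

The proof above discards the gain of $v$ in the set $B-b+v$. Keeping this gain
gives the following bound, which is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:curv}
In the setting of Theorem~\ref{thm:main}, let $\alpha\in[0,1]$ satisfy
$\rho_b(R)\ge(1-\alpha)\rho_b(S)$ for all $S,R,b$ as in~\eqref{eq:ratio}.
Then~\eqref{eq:main} holds with the factor $\gamma/(1+\alpha\gamma)$.
\end{theorem}

\begin{proof}
With $B$ and $b$ as before, we now have
$\Phi(S+v)\ge f(B-b+v)\ge f(B-b)+(1-\alpha)\rho_v(S)$. The left-hand side
of~\eqref{eq:step} is thus at most $c\,\rho_v(S)$, where $c:=1-\gamma(1-\alpha)$.
Hence $\gamma\Phi+cf$ never decreases, and
$\gamma f(S^*)+cf(\emptyset)\le(\gamma+c)f(\SG)$. Since
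$\gamma+c=1+\alpha\gamma$, this is the stated bound.
\end{proof}

When $\gamma$ and $\alpha$ are taken over all subsets of $V$, this
is~\cite[Theorem~2]{karaca2021} in its maximization form, and the case $\gamma=1$
goes back to~\cite{conforti1984}. For a function that is defined only on $\F$ and
satisfies~\eqref{eq:ratio} with $\gamma=1$, the authors of~\cite{liu2017}
introduce the \emph{partial curvature}. It is the smallest $\beta\ge0$ with
$\rho_b(R)\ge(1-\beta)\rho_b(\emptyset)$ whenever $b\notin R$ and $R+b\in\F$. They
obtain the factor $1/(1+\beta)$ provided that $f$ has a nondecreasing submodular
extension to $2^V$ with total curvature $\beta$. Since
$\rho_b(\emptyset)\ge\rho_b(S)$, Theorem~\ref{thm:curv} applies with
$\alpha=\beta$ and gives this factor without any extension.

\section{Examples}\label{sec:examples}

\subsection{Tightness on Three Nodes}

The factor in~\eqref{eq:main} cannot be improved, even under
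Definition~\ref{def:ratio}. Fix $\gamma\in(0,1]$. Let $V=\{1,2,3\}$, and let $\F$
be the partition matroid of the sets that do not contain both $1$ and $2$. Let
$x(S),y(S)\in\{0,1\}$ indicate whether $S$ meets $\{1,3\}$ and $\{2\}$,
respectively, and set
\[
f=\gamma(x+y)+(1-\gamma)xy.
\]
A node gains nothing once its own indicator equals $1$. Before that, it gains
$\gamma$ if the other indicator is $0$, and it gains $1$ otherwise. Hence $f$ is
nondecreasing, and its submodularity ratio is exactly $\gamma$. All nodes tie at
the first step, so the algorithm may accept node $1$. It then returns $\{1,3\}$
with value $\gamma$, whereas the feasible set $\{2,3\}$ has value $1+\gamma$.

\subsection{An Objective with No Weakly Submodular Extension}\label{sec:noext}

The following function is reproduced in~\cite[Example~1]{liu2017}. Let $\F$
consist of the subsets of $\{1,2,3\}$ with at most two nodes. Set
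$f(\emptyset)=0$, $f(\{2,3\})=2$, and $f(S)=1$ for all other $S\in\F$. Every gain
at $\emptyset$ equals $1$, and no gain inside $\F$ exceeds $1$.
Thus~\eqref{eq:ratio} holds with $\gamma=1$, and Theorem~\ref{thm:main} gives the
factor $1/2$.

On the other hand, every nondecreasing extension of $f$ has $f(\{1,2,3\})\ge2$. It
follows that $\rho_3(\{1,2\})\ge1$, while $\rho_3(\{1\})=0$. Every such extension
therefore has submodularity ratio $0$, and the guarantees based on
Definition~\ref{def:ratio} give the factor $0$.

\section{Conclusions}

We derived the greedy guarantee of~\cite{guo2019}, with the sharp factor
$\gamma/(1+\gamma)$, from the fact that $\gamma\Phi+f$ never decreases. One swap
verifies this fact. Since the swap stays inside the matroid, both the guarantee
and its refinement by curvature depend only on the values of the objective on
feasible sets.

\section{Appendix}
\subsection{Other notions of submodularity ratio}

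A remark after~\cite[Theorem~2]{guo2019} replaces $\gamma$ by a \emph{greedy
submodularity ratio} $\gamma_G$, which is computed after the run. The same swap
covers this variant. Let $f\colon2^V\to\R$ be nondecreasing, and set
$g(B):=\sum_{j\in B}\rho_j(\SG)$. The conditions defining $\gamma_G$, which we
take in $[0,1]$, include
\begin{equation}\label{eq:expost}
\gamma_G\bigl(f(S^*)-f(\SG)\bigr)\le g(S^*)
\qquad\text{and}\qquad
\gamma_G\,\rho_j(\SG)\le\rho_j(S)
\end{equation}
for every node $j$ and every intermediate greedy set $S$. The function $g$ is
nondecreasing and $g(\SG)=0$. If we define $\Phi$ with $g$ in place of $f$,
then~\eqref{eq:step} becomes
\[
\gamma_G\bigl(\Phi(S)-\Phi(S+v)\bigr)\le\gamma_G\,\rho_b(\SG)\le\rho_b(S)
\le f(S+v)-f(S).
\]
Hence $\gamma_G\,g(S^*)\le f(\SG)-f(\emptyset)$. Together with the first
inequality in~\eqref{eq:expost}, this gives the factor
$\gamma_G^2/(1+\gamma_G^2)$, which is at least the factor
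$\gamma_G^3/(1+\gamma_G^3)$ stated in~\cite{guo2019}.

The ratio of Das and Kempe~\cite{das2011} is a different notion. It requires only
that $\gamma\bigl(f(R)-f(S)\bigr)\le\sum_{j\in R\setminus S}\rho_j(S)$ for all
$S\subseteq R$. It cannot replace~\eqref{eq:ratio} in Theorem~\ref{thm:main}: for
each fixed value of this ratio in $(0,1)$, the worst-case factor of the greedy
algorithm tends to zero as the rank of the matroid
grows~\cite{feldman2026,zhang2026}.

\end{document}
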